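# Assigning tasks to many time slots: maximum edge-colorable subgraph is NP-hard on interval graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scheduling as many two-agent tasks as possible in $k$ time slots is the maximum $k$-edge-colorable subgraph problem. We study it when $k$ is part of the input. We prove that it is NP-hard on graphs that are simultaneously interval, permutation, distance-hereditary and $P_5$-free, and have linear cliquewidth at most 3. On these graphs it is already NP-complete to decide whether there are $k$ edge-disjoint perfect matchings. The same holds on a class of shrub-depth 2. In contrast, the optimum can be computed in FPT time with respect to neighborhood diversity, and so in polynomial time on every class of shrub-depth 1. This determines where hardness begins for rank-width and for shrub-depth. For cliquewidth, only the case of cographs remains open.

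## 1. Introduction

Suppose that every task on a list needs two specified agents, and that $k$ time slots are available. No agent can work on two tasks in one slot, and we want to carry out as many tasks as possible. With agents as vertices and tasks as edges, this is the maximum $k$-edge-colorable subgraph problem. Aloisio and Mkrtchyan [2] formulated the scheduling model for arbitrary $k$ and studied its structural parameters for $k=2$. Among their results is a polynomial algorithm for $k=2$ on graphs of bounded cliquewidth.

Here the number of slots is part of the input. We show that the problem is then NP-hard on interval graphs, even on those of rank-width 1 with no induced path on five vertices. It is hard even to decide whether all agents can be kept busy in all slots.

The classical hardness proof starts from graphs whose chromatic index is hard to compute. In our instances the difficulty lies in selecting the edges: a full schedule exists as soon as some $k$-regular spanning subgraph satisfies the obvious parity condition. This lets us work with very simple graphs. It also means that our hardness results need unbounded $k$ and make no claim about the chromatic index.

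Section 2 gives the definitions and lists the results, and Section 3 discusses earlier work. Section 4 collects tools. In Section 5 we prove that a problem about degree sequences is NP-hard, and in Section 6 we reduce it to packing perfect matchings. Section 7 contains the FPT algorithm, and Section 8 states what remains open.

## 2. Problem definition

Graphs are finite and simple unless stated otherwise, and $[n]=\{1,\dots,n\}$. Let $\nu_k(G)$ be the largest number of edges in a union of $k$ matchings of $G$.

**Problem 1 (Maximum edge-colorable subgraph).** Given $G$ and $k$, compute $\nu_k(G)$.

**Problem 2 (Perfect matching packing).** Given $G$ and $k$, decide whether $G$ has $k$ pairwise edge-disjoint perfect matchings.

Problem 2 is in NP. It asks whether $\nu_k(G)=k|V(G)|/2$, so its hardness implies that of Problem 1.

A *$k$-factor* is a $k$-regular spanning subgraph. A vertex set $S$ of odd size is *overfull* in a $k$-factor if it spans more than $k(|S|-1)/2$ of its edges. Equivalently, fewer than $k$ edges of the factor leave $S$.

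A graph is *$H$-free* if it has no induced copy of $H$, and $P_t$ is the path on $t$ vertices. For the standard graph classes see [4]. The *linear cliquewidth* of $G$ is the least number of labels with which $G$ can be built by adding one labeled vertex at a time, completely joining two label classes, and renaming labels. It is an upper bound on cliquewidth.

The *neighborhood diversity* of $G$ [17] is the least number of classes in a partition of $V(G)$ into cliques and independent sets, any two of which are joined completely or not at all. A graph class has *shrub-depth* at most 1 if its neighborhood diversity is bounded. It has shrub-depth at most 2 if, for some constant $c$, each of its graphs has a vertex labeling with $c$ labels and a vertex partition such that adjacency of two vertices depends only on their labels and on whether they lie in the same part [11].

**Table 1.** Results for Problems 1 and 2, with $k$ part of the input.

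| Result | Restriction or parameter | Complexity |
|---|---|---|
| Theorem 1 | Interval, permutation, distance-hereditary and $P_5$-free | NP-hard |
| Theorem 1 | Rank-width 1 and linear cliquewidth at most 3 | NP-hard |
| Theorem 2 | Shrub-depth 2, with 15 labels | NP-hard |
| Theorem 3 | Neighborhood diversity | FPT |
| Corollary 1 | $H$-free, for connected $H\ne P_4$ | Polynomial for $H\in\{P_1,P_2,P_3\}$, otherwise NP-hard |

## 3. Motivation and related work

On general graphs, computing $\nu_k$ is NP-hard for every fixed $k\ge2$; see Holyer [16] and Feige, Ofek and Wieder [9]. With $k$ in the input, Agrawal et al. [1] proved that the problem is FPT with respect to the vertex cover number $\tau$. Theorem 3 extends this, since neighborhood diversity is at most $2^\tau+\tau$.

Galby, Lima, Paulusma and Ries [10] proved that 3-edge-coloring is NP-complete on $H$-free graphs whenever $H$ is not a disjoint union of paths. They asked about the remaining graphs $H$ when the number of colors is part of the input. Corollary 1 answers the corresponding question for Problem 1, for every connected $H$ except $P_4$.

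We know of no earlier hardness result for Problems 1 and 2 on chordal, permutation or distance-hereditary graphs. A recent example of another problem that is hard on distance-hereditary graphs is chromatic sum [7].

**Origin of the methods.** Lemma 2 is a form of the Gale–Ryser inequality [19]. Making such inequalities tight in order to transmit information is an idea from discrete tomography, used by Chrobak and Dürr [6] and by Dürr, Guiñez and Matamala [8]. The row, column and diagonal constraints in Section 5 resemble reconstruction from three X-rays, which Gardner, Gritzmann and Prangenberg [12] proved NP-hard. The edge count in Section 6 is a barrier argument in the manner of Tutte. Our main new step is to impose the third family of constraints through the parity of perfect matchings. Section 7 combines a detachment theorem [3] with $N$-fold integer programming, which has been applied to neighborhood diversity before [14].

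## 4. Some auxiliary results

**Lemma 1.** *Suppose that both sides of a bipartite graph have size $s$, and that every vertex is non-adjacent to at most $s/2$ vertices of the other side. Then the graph has a perfect matching.*

*Proof.* A nonempty subset of one side has at least $s/2$ neighbors. A subset of size greater than $s/2$ has the whole other side as its neighborhood. So Hall's condition holds. ∎

The *conjugate* of a family $(x^*_v)_{v\in I}$ of positive integers is the sequence $\alpha_1\ge\dots\ge\alpha_p$, where $p=\max_v x^*_v$ and $\alpha_i=|\{v:x^*_v\ge i\}|$.

**Lemma 2.** *Let $\alpha$ be the conjugate of $x^*$. Consider a bipartite graph between $I$ and $\{u_1,\dots,u_p\}$ in which $u_i$ has degree $\alpha_i$, and let $x_v$ be the degree of $v\in I$. Then*
$$\sum_v x_v^2\le\sum_v (x^*_v)^2,$$
*and equality implies that $x$ is a rearrangement of $x^*$. Conversely, every rearrangement of $x^*$ arises from such a graph.*

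*Proof.* We have
$$\sum_v x_v^2=\sum_{i,j}|N(u_i)\cap N(u_j)|\le\sum_{i,j}\min(\alpha_i,\alpha_j)=\sum_v(x^*_v)^2 .$$
Equality forces $N(u_1)\supseteq\dots\supseteq N(u_p)$. Then $N(u_i)=\{v:x_v\ge i\}$, so $x$ and $x^*$ have equally many entries of value at least $i$, for each $i$. For the converse, join $v$ to $u_1,\dots,u_{x_v}$. ∎

The next two results are needed only in Section 7.

**Lemma 3** (Bahmanian and Rodger [3, Theorem 3.1]). *Let $H$ be a multigraph on $[d]$ with $m_{ij}$ edges between distinct $i,j$ and $m_{ii}$ loops at $i$. Color its edges arbitrarily, and let $d_s(i)$ be the degree of $i$ in color $s$, with loops counted twice. Let $n_1,\dots,n_d$ be positive integers such that $m_{ii}=0$ whenever $n_i=1$. Then each vertex $i$ can be split into $n_i$ copies, which share its edge ends, so that no loops remain and:*

- *each copy of $i$ has degree at most $\lceil d_s(i)/n_i\rceil$ in color $s$;*
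- *two copies of $i$ are joined by at most $\lceil m_{ii}/\binom{n_i}{2}\rceil$ edges;*
- *a copy of $i$ and a copy of $j\ne i$ are joined by at most $\lceil m_{ij}/(n_in_j)\rceil$ edges.*

**Lemma 4** (Hemmecke, Onn and Romanchuk [15]). *Let $A_1,A_2$ be integer matrices. A linear function of bounded integer vectors $z^1,\dots,z^N$ can be maximized subject to $\sum_sA_1z^s=b^0$ and $A_2z^s=b^s$ for $s\in[N]$ in time $g(A_1,A_2)$ times a polynomial in $N$ and the input length, where $g$ is computable.*

We also use the following standard facts [4, 18].

- **(F1)** A *threshold graph* consists of a clique and an independent set whose vertices have nested neighborhoods. It can be built by repeatedly adding an isolated or a dominating vertex.
- **(F2)** A disjoint union of threshold graphs is a $P_4$-free interval graph and has a transitive orientation.
- **(F3)** An interval graph with a transitive orientation is a permutation graph.
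- **(F4)** A chordal graph is distance-hereditary if no vertex is adjacent to all four vertices of an induced $P_4$. Distance-hereditary graphs are exactly the graphs of rank-width at most 1.

## 5. A hard problem about degree sequences

**Problem 3 (Balanced realization).** The input consists of:

- a set $I$ of at least 17 *items*, partitioned into *groups* of size 3 or 4;
- a positive integer $T$, written in unary;
- integers $x^*_v,y^*_v\in[3T,5T]$ for $v\in I$, with $\sum_vx^*_v=\sum_vy^*_v$.

Put $r_v=x^*_v+y^*_v$, and let $(\alpha_i)_{i\le p}$ and $(\beta_j)_{j\le q}$ be the conjugates of $x^*$ and $y^*$. A *realization* is a simple bipartite graph between $I$ and $\{u_1,\dots,u_p,u'_1,\dots,u'_q\}$ in which $v$, $u_i$ and $u'_j$ have degrees $r_v$, $\alpha_i$ and $\beta_j$, respectively. Edges at the $u_i$ are *left edges*, and edges at the $u'_j$ are *right edges*.

The question is whether some realization is *balanced*, meaning that each group is incident with equally many left and right edges.

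**Lemma 5.** *Problem 3 is NP-hard.*

*Proof.* We reduce from positive 1-in-3 SAT [13, problem LO4]. An instance has $m\ge1$ clauses of three variables each, and asks for an assignment with exactly one true variable in every clause.

*Construction.* Number the occurrences of variables $1,\dots,N$, where $N=3m$. Let $\sigma$ be a permutation of $[N]$ whose cycles are the sets of occurrences of the individual variables. Extend it to $[2N]$ by $\sigma(a+N)=\sigma(a)+N$.

For each $a\in[2N]$ create two *ordinary* items: $e_a$ with *position* $(a,a)$, and $f_a$ with position $(a,\sigma(a))$. Form the following groups $B$, each with a *quota* $h_B$:

- for each clause with occurrences $a,b,c$, the group $\{e_a,e_b,e_c\}$ with quota 1, and the group $\{e_{a+N},e_{b+N},e_{c+N}\}$ with quota 2;
- for each $a\in[N]$, the group $\{f_a,f_{a+N}\}$ with quota 1.

All positions $(a,b)$ in a group $B$ have the same difference $d_B=a-b$. For an ordinary item $v$ with position $(a,b)$, put $(\xi_v,\eta_v)=(2a,b)$. Let
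$$S_B=2h_B+\sum_{\text{ordinary }v\in B}(\xi_v-\eta_v).$$
Now add to each group $B$ one *filler* item $v$, with
$$(\xi_v,\eta_v)=(-2S_B-2d_B-1,\ -S_B-2d_B-1).$$
For the enlarged groups, these choices give
$$\sum_{v\in B}(\xi_v-\eta_v)=-2h_B,\qquad 
\xi_v-2\eta_v=\begin{cases}2d_B&\text{if $v\in B$ is ordinary,}\\ 2d_B+1&\text{if $v\in B$ is the filler.}\end{cases}\tag{1}$$

Put $T=20N$. For $t\in\mathbb Z^I$, write $t(B)=\sum_{v\in B}t_v$ and define
$$x_v(t)=4T+\xi_v+t_v,\qquad y_v(t)=4T+\eta_v-t_v .$$
By (1),
$$\sum_{v\in B}\bigl(x_v(t)-y_v(t)\bigr)=2\bigl(t(B)-h_B\bigr).\tag{2}$$

Let $t^*$ be 1 on the items $e_a$ and 0 elsewhere, and set $x^*=x(t^*)$ and $y^*=y(t^*)$. The quotas and the entries of $t^*$ both sum to $2N$. Also $d_B=0$ for the groups that come from clauses. Hence
$$\sum_B\bigl(h_B-t^*(B)\bigr)=0,\qquad \sum_Bd_B\bigl(h_B-t^*(B)\bigr)=\sum_{a\in[N]}\bigl(a-\sigma(a)\bigr)=0.\tag{3}$$

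This is a valid instance. There are $17m$ items, and (2) and (3) give $\sum x^*_v=\sum y^*_v$. Since $|S_B|\le6N+4$ and $|d_B|<N$, all $|\xi_v|$ and $|\eta_v|$ are at most $14N+7<T$. So all $x^*_v$ and $y^*_v$ lie in $[3T,5T]$.

**Claim.** *Let $t$ be 0 on the fillers and 0 or 1 on the ordinary items. Then $x(t)$ and $y(t)$ are rearrangements of $x^*$ and $y^*$, respectively, if and only if*
$$t_{e_a}+t_{f_a}=1=t_{e_{\sigma(a)}}+t_{f_a}\qquad\text{for all }a\in[2N].\tag{4}$$

The fillers have the same values under $t$ and $t^*$, so we may ignore them. Each $a\in[2N]$ is the first coordinate of exactly two positions, those of $e_a$ and $f_a$. Similarly, $\sigma(a)$ is the second coordinate of exactly two positions, those of $e_{\sigma(a)}$ and $f_a$. Thus (4) says that $t$, like $t^*$, has exactly one 1 on each of these pairs. This gives the rearrangements.

Conversely, the number of ordinary items with $x_v(t)=4T+2a+1$ is $t_{e_a}+t_{f_a}$. The number of ordinary items with $y_v(t)<4T+\sigma(a)$ is $2(\sigma(a)-1)+t_{e_{\sigma(a)}}+t_{f_a}$. Comparing both counts with those for $t^*$ gives (4). This proves the claim.

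*From an assignment to a balanced realization.* Take an assignment with exactly one true variable per clause. For $a\in[N]$, let $t_{e_a}\in\{0,1\}$ be the truth value of occurrence $a$, and put $t_{e_{a+N}}=1-t_{e_a}$. Put $t_{f_a}=1-t_{e_a}$ for $a\in[2N]$, and $t=0$ on the fillers. Then (4) holds, and $t(B)=h_B$ for every group.

By the claim and Lemma 2, there is a realization in which each item $v$ has $x_v(t)$ left edges and $y_v(t)$ right edges. It is balanced by (2).

*From a balanced realization to an assignment.* Each item $v$ has degree $r_v=8T+\xi_v+\eta_v$. So its numbers of left and right edges are $x_v(t)$ and $y_v(t)$ for some $t\in\mathbb Z^I$. By (2), $t(B)=h_B$ for all $B$. Define
$$\Phi(t)=\sum_v\bigl(x_v(t)^2+2y_v(t)^2\bigr).$$
Lemma 2, applied to the left edges and to the right edges, gives $\Phi(t)\le\Phi(t^*)$.

On the other hand, by (1), the contribution of an item $v\in B$ to $\Phi(t)-\Phi(0)$ is
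$$2t_v(\xi_v-2\eta_v-4T)+3t_v^2=(4d_B+3-8T)\,t_v+\varepsilon_v(t_v).$$
Here $\varepsilon_v(s)=3s(s-1)$ for ordinary items and $\varepsilon_v(s)=s(3s-1)$ for fillers. Both functions are nonnegative on the integers, and $\varepsilon_v(t^*_v)=0$ for all $v$. Using (3), we get
$$\Phi(t)-\Phi(t^*)=\sum_B(4d_B+3-8T)\bigl(h_B-t^*(B)\bigr)+\sum_v\varepsilon_v(t_v)=\sum_v\varepsilon_v(t_v)\ge0 .$$

Therefore every $\varepsilon_v(t_v)$ vanishes. This means that $t$ is 0 on the fillers and 0 or 1 on the ordinary items. Moreover, equality holds in both applications of Lemma 2, so the claim gives (4).

It follows that $t_{e_a}=t_{e_{\sigma(a)}}$ for all $a$, so the values $t_{e_a}$ with $a\in[N]$ define a truth assignment. The clause groups of quota 1 show that each clause has exactly one true variable. ∎

## 6. Hardness for interval graphs and for shrub-depth two

### 6.1. The construction

Take an instance of Problem 3, and put
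$$k=\sum_vx^*_v=\sum_i\alpha_i=\sum_j\beta_j,\qquad M=2k^2 .$$
Then
$$\sum_vr_v=2k,\qquad 6T\le r_v\le10T,\qquad p,q\le5T,\qquad k\ge3T|I|\ge51T.\tag{5}$$

The graph $G$ has the following vertices and edges.

1. For each group $B$ there is a clique $Q_B$ of size $M+|B|$. Each item $v\in B$ is a vertex, joined to $k-r_v$ vertices of $Q_B$. Let $F$ be the union of all the sets $B\cup Q_B$.
2. There is a set $L=\{u_1,\dots,u_p\}\cup L_0$ with $|L_0|=M$, and an independent set $W_L$ of size $|L|-1$. The set $L_0$ is completely joined to $W_L$, and $u_i$ is joined to $k-\alpha_i$ vertices of $W_L$.
3. There is a set $R=\{u'_1,\dots,u'_q\}\cup R_0$ with $|R_0|=M$, and an independent set $W_R$ of size $|R|-1$. The set $R_0$ is completely joined to $W_R$, and $u'_j$ is joined to $k-\beta_j$ vertices of $W_R$.
4. The set $U=L\cup R$ is a clique and is completely joined to $F$.

We call the items, the $u_i$ and the $u'_j$ *ports*. The *reservoir* of a port is the set $Q_B$, $W_L$ or $W_R$ to which it is joined in 1–3. We have prescribed only how many neighbors a port has in its reservoir. The next lemma holds however these neighbors are chosen.

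**Lemma 6.** *The following are equivalent.*

*(a) $G$ has $k$ pairwise edge-disjoint perfect matchings.*

*(b) $G$ has a $k$-factor with no overfull set.*

*(c) The instance of Problem 3 has a balanced realization.*

*Proof.* (a)⇒(b). Take the union of the matchings. Each of them has an edge leaving every odd set.

(b)⇒(c). Let $H$ be such a $k$-factor, and put $W=W_L\cup W_R$. The degrees in $H$ of the vertices of $U$ sum to $k|U|=k|W|+2k$. All neighbors of $W$ lie in $U$, so exactly $k|W|$ edges of $H$ join $W$ to $U$. Writing $e_H$ for numbers of edges of $H$, we obtain
$$2e_H(U)+e_H(U,F)=2k.$$

An item $v$ has only $k-r_v$ neighbors outside $U$, so it sends at least $r_v$ edges of $H$ to $U$. Since $\sum r_v=2k$, it sends exactly $r_v$. For the same reason, $H$ has no edge inside $U$ and no edge between $U$ and any $Q_B$.

It follows that $u_i$ sends at least $\alpha_i$ edges of $H$ to items, and $u'_j$ sends at least $\beta_j$. These bounds also sum to $2k$. Hence they are attained, and $L_0\cup R_0$ sends no edge of $H$ to an item. So the edges of $H$ between $I$ and $U$ form a realization.

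Let $x(B)$ and $y(B)$ be its numbers of left and right edges at the group $B$. Put
$$S=L\cup W_L\cup\bigcup_{B:\ x(B)>y(B)}(B\cup Q_B).$$
The set $L\cup W_L$ has odd size and every $B\cup Q_B$ has even size, so $|S|$ is odd. Exactly $\sum_B\min(x(B),y(B))$ edges of $H$ leave $S$. As $S$ is not overfull,
$$\sum_B\min\bigl(x(B),y(B)\bigr)\ge k=\sum_Bx(B)=\sum_By(B).$$
Thus $x(B)=y(B)$ for every group.

(c)⇒(a). Let $J$ be a balanced realization, viewed as a subgraph of $G$. In three steps, we properly color a set of edges so that every vertex sees all the colors $1,\dots,k$.

*Step 1: the edges of $J$.* Let a group $B$ have $s$ left edges and $s$ right edges, of which $x_v$ and $y_v$ are at the item $v$. Since $|B|\ge3$, (5) shows that $r_v$ is at most the sum of the other degrees in $B$. So $x_v+y_v\le s$.

Call a left edge and a right edge at $B$ *compatible* if they are at different items. Consider a nonempty set of left edges at $B$. If it meets two items, every right edge at $B$ is compatible with one of its members. If it meets only $v$, it has at most $x_v$ members, and $s-y_v\ge x_v$ right edges are compatible with them. By Hall's theorem, the edges at $B$ split into compatible pairs.

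There are $k$ pairs over all groups, and each pair consists of two disjoint edges. Give each pair its own color.

*Step 2: the edges from ports to reservoirs.* A port $z$ now misses $s_z=k-d_J(z)$ colors and has exactly $s_z$ neighbors in its reservoir. We have $d_J(z)\le10T$ if $z$ is an item, and $d_J(z)\le|I|\le k/3$ otherwise. So $s_z\ge10T$ by (5).

Treat the ports one at a time. For the port $z$, we seek a bijection from its missing colors to its reservoir neighbors that sends no color to a vertex already seeing it. At most $5T$ ports share a reservoir. Each earlier one excludes at most one vertex for each color, and at most one color for each vertex. Lemma 1 gives the bijection, and we color the edges accordingly. At the end of this step, every port sees every color.

*Step 3: completing the matchings.* Treat the colors $c=1,\dots,k$ in turn.

Exactly one $u_i$ has color $c$ on an edge of $J$. Hence $c$ covers $p-1$ vertices of $W_L$ and misses the other $M$. It also misses all $M$ vertices of $L_0$. Each of these vertices is incident with fewer than $k$ colored edges. By Lemma 1, the two sets have a perfect matching of uncolored edges, which we color $c$. We do the same for $R_0$ and $W_R$.

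In a group $B$, either no item or two items have color $c$ on edges of $J$. So $c$ misses $M$ or $M+2$ vertices of the clique $Q_B$. Split them into two equal halves, of size at least $k^2$. Lemma 1 again gives a perfect matching of uncolored edges between the halves, and we color it $c$.

Every color class is now a perfect matching of $G$. ∎

### 6.2. Nested neighborhoods

**Theorem 1.** *With $k$ part of the input, Problem 2 is NP-complete and Problem 1 is NP-hard on graphs that are simultaneously interval, permutation, distance-hereditary and $P_5$-free, and have linear cliquewidth at most 3.*

*Proof.* Order each reservoir, and let the neighbors of each port in its reservoir be an initial segment. The graph $G$ is built in polynomial time. By Lemmas 5 and 6, it remains to check that $G$ lies in the stated classes.

Note that $G[F]$ is a disjoint union of threshold graphs. Also, the vertices of $L$ have nested neighborhoods in $W_L$, and the vertices of $R$ have nested neighborhoods in $W_R$.

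*Interval.* Represent the $i$-th vertex of $W_L$ by the point $-i$, and the $i$-th vertex of $W_R$ by the point $i$. A vertex of $L$ with $j$ neighbors in $W_L$ gets the interval $[-j,\frac12]$. A vertex of $R$ with $j$ neighbors in $W_R$ gets $[-\frac12,j]$. By (F2), $G[F]$ has an interval model, which we place inside $(-\frac12,\frac12)$.

*Permutation.* Orient $G[F]$ transitively, using (F2). Orient the edges between the sets as follows:
$$R\to F,\qquad F\to L,\qquad R\to L,\qquad W_L\to L,\qquad R\to W_R.$$
Orient the clique $L$ along a linear order in which the neighborhoods in $W_L$ do not decrease. Orient $R$ along a linear order in which the neighborhoods in $W_R$ do not increase.

This orientation is transitive on $U\cup F$. The only other directed paths with two edges are $w\to u\to u'$ with $w\in W_L$ and $u,u'\in L$, and $u\to u'\to w$ with $u,u'\in R$ and $w\in W_R$. In both cases the required edge exists by the choice of the orders. Now apply (F3).

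*$P_5$-free and distance-hereditary.* The graph $G-W_R$ is obtained from $G[F]$ by adding isolated and dominating vertices. First add the vertices of $R$. Then add those of $L$ in the above order, each just after its not yet added neighbors in $W_L$. Hence $G-W_R$ is $P_4$-free, and by symmetry so is $G-W_L$.

Every induced $P_4$ therefore meets both $W_L$ and $W_R$. The neighborhood of a vertex in these sets is a clique, so such a vertex is never an inner vertex of an induced path. Thus every induced $P_4$ has one end in $W_L$ and the other in $W_R$.

This excludes an induced $P_5$, whose second vertex would be an end of an induced $P_4$. Moreover, no vertex has neighbors in both $W_L$ and $W_R$. Interval graphs are chordal, so $G$ is distance-hereditary by (F4).

*Linear cliquewidth.* Build the components of $G[F]$ one after another, using (F1). The current component has label 2. A new vertex gets label 3, is joined to label 2 if it is dominating, and is renamed to 2. A finished component is renamed to 1.

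Next add $W_L$ and $L$ in the order used for $G-W_R$. A vertex of $W_L$ gets label 2. A vertex of $L$ gets label 3, is joined to labels 1 and 2, and is renamed to 1.

Finally add the vertices of $R$ in order of growing neighborhoods, each just after its not yet added neighbors in $W_R$. A vertex of $W_R$ gets label 1. A vertex of $R$ gets label 3, is joined to label 1, and is renamed to 1. ∎

**Remark 1.** By Lemma 6(b), on the same graphs it is also NP-hard to decide whether there is a $k$-factor with no overfull set.

### 6.3. Disjoint neighborhoods

**Theorem 2.** *With $k$ part of the input, Problem 2 is NP-complete and Problem 1 is NP-hard on a class of shrub-depth at most 2, with 15 labels.*

*Proof.* Each reservoir has at least $2k^2$ vertices and serves at most $k$ ports. So we can give the ports pairwise disjoint neighborhoods in their reservoirs. Lemmas 5 and 6 again give hardness.

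The parts of the vertex partition are the sets $B\cup Q_B$, each $u_i$ with its neighbors in $W_L$, and each $u'_j$ with its neighbors in $W_R$. All other vertices form singleton parts. The labels are:

- four labels that distinguish the items within a group;
- five labels for the vertices of the cliques $Q_B$, recording the label of the adjacent item, if there is one;
- one label for each of $\{u_1,\dots,u_p\}$, $L_0$, $W_L$, $\{u'_1,\dots,u'_q\}$, $R_0$ and $W_R$.

By the construction, adjacency depends only on the two labels and on whether the two vertices share a part. ∎

## 7. An FPT algorithm for neighborhood diversity

Unless P = NP, the depth in Theorem 2 cannot be lowered.

**Theorem 3.** *Given $k$ and an $n$-vertex graph $G$ of neighborhood diversity $d$, one can compute $\nu_k(G)$ in time $f(d)\cdot n^{O(1)}$, for a computable function $f$.*

*Proof.* Every $n$-vertex graph is $n$-edge-colorable, so we may assume $k\le n$. The classes $V_1,\dots,V_d$ can be found in polynomial time [17]. Put $n_i=|V_i|$. Let $c_{ij}$ be the number of edges between $V_i$ and $V_j$, and $c_{ii}$ the number of edges inside $V_i$. Thus $c_{ij}\in\{0,n_in_j\}$ for $i\ne j$, and $c_{ii}\in\{0,\binom{n_i}2\}$.

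Take nonnegative integer variables $z^s_{ij}=z^s_{ji}$ for $s\in[k]$. Maximize $\sum_s\sum_{i\le j}z^s_{ij}$ subject to
$$2z^s_{ii}+\sum_{j\ne i}z^s_{ij}\le n_i\quad(s\in[k],\ i\in[d]),\qquad \sum_sz^s_{ij}\le c_{ij}\quad(i\le j).$$
A properly $k$-edge-colored subgraph gives a feasible solution, by counting its edges of each color between each pair of classes.

Conversely, given a feasible solution, form a multigraph on $[d]$ with $z^s_{ij}$ edges of color $s$ between $i$ and $j$. Apply Lemma 3, identifying the copies of $i$ with $V_i$. The first family of constraints makes each color class a matching. The second makes the resulting graph simple, with edges only where $c_{ij}>0$. It is therefore a subgraph of $G$, and the optimum equals $\nu_k(G)$.

Add slack variables for both families of constraints to each vector $z^s$. The program then has the form in Lemma 4, with $N=k$, with all variables bounded by $n^2$, and with $A_1,A_2$ depending only on $d$. ∎

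**Corollary 1.** *Let $H\ne P_4$ be a connected graph. With $k$ part of the input, Problems 1 and 2 on $H$-free graphs are solvable in polynomial time if $H\in\{P_1,P_2,P_3\}$, and are NP-hard otherwise.*

*Proof.* The components of a $P_3$-free graph are complete, and Theorem 3 applies to each with $d=1$. Theorem 1 covers $H=P_t$ for $t\ge5$. If $H$ is not a path, then 3-edge-coloring is NP-complete on cubic $H$-free graphs [10, Theorem 5]. This is a special case of Problem 2. ∎

## 8. Conclusion and future work

When the number of time slots is part of the input, assigning two-agent tasks is NP-hard on interval graphs of rank-width 1. It is also NP-hard on a class of shrub-depth 2, while its optimum is computable in polynomial time on every class of shrub-depth 1. Since graphs of rank-width 0 have no edges, both thresholds are exact unless P = NP.

For cliquewidth, and for one connected forbidden induced subgraph, we have not settled one case. It is the same in both settings, because the graphs of cliquewidth at most 2 are the $P_4$-free graphs, or cographs.

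**Question 1.** Can $\nu_k(G)$ be computed in polynomial time on cographs, with $k$ part of the input?

A connected cograph on $n\ge2$ vertices has maximum degree at least $n/2$, so its chromatic index is computable in polynomial time by the work of Chen, Folz and Shan [5]. By Remark 1, however, an overfull criterion need not make the selection of edges easy. The graphs of Theorem 1 become cographs when the independent set $W_R$ is deleted, but our reduction needs both $W_L$ and $W_R$.
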